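# On the Test Error of Sharpness-Aware Minimization with Indefinite Kernels: Exact Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with an indefinite kernel, Gradient Descent (GD) diverges, while Sharpness-Aware Minimization (SAM) can keep the error at the training inputs bounded. We ask what SAM then predicts at a new input. For Gaussian features and a power-law spectrum with both signs, we find the exact limit law of the test error. With $n$ samples and noise variance $\sigma^2>0$, the test error of the limit of SAM, divided by $n$, converges in law to $\sigma^2\sin^2(\pi q)(1+\mathcal C^2)/\chi_3^2$. Here $q$ is the limiting fraction of negative eigenvalues of the Gram matrix, and $\mathcal C$ and $\chi^2_3$ are independent Cauchy and chi-squared variables. The error thus grows linearly and does not concentrate, whereas it stays bounded for positive kernels with the same decay. Our result also covers every noiseless target. Before convergence, we show that the product of training and test error tends to an explicit constant.

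## 1 Introduction

SAM [2] takes a gradient ascent step and then descends along the gradient evaluated at the resulting point. Behdin and Mazumder [1] extended it to reproducing kernel Kreĭn spaces, under the name KernelSAM, and found a sharp separation from GD. When the Gram matrix has negative eigenvalues, the error of GD tends to infinity. The error of SAM stays bounded if the ascent step is large enough.

The error in that comparison is measured at the training inputs, with the design held fixed. It does not reveal whether the function that SAM converges to can predict. This paper answers that question.

**Related Work.** The condition under which SAM is attracted to a saddle point appears in [1, 3]. Regularized regression in Kreĭn spaces is studied in [4, 5].

Interpolation is well understood for positive kernels with Gaussian or sub-Gaussian features [6, 7, 8]. For eigenvalues of order $j^{-1/s}$, overfitting is *tempered*: the test error approaches $\sigma^2/s$. Cheng [9] recently obtained deterministic equivalents for the risk of general analytic spectral filters. Zhu and Lu [10] study heavy tails of the ridgeless risk, and [11] gives trade-offs between training and test error. All of [6–11] concern positive kernels. To our knowledge, no limit theorem was available for the test error of an indefinite interpolant. We show that this error has no deterministic equivalent.

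Our limit variable comes from the theory of chaotic scattering. The matrix Cauchy law for resolvent blocks goes back to Brouwer [12]; see [13, 14] for the scalar law and for off-diagonal entries. The inverse chi-squared factor is the law of the Wigner delay time [15]. We prove the version needed for our Gram matrices, using the universality theorem of Landon, Sosoe and Yau [16].

**Summary of Results and Approach.** For a positive power-law kernel, the rescaled Gram spectrum stays away from zero. With both signs, zero lies inside the bulk, and the few eigenvalues closest to it determine the test error.

The proof has three steps. Pairing positive with negative features exposes an independent Gaussian Orthogonal Ensemble (GOE) component inside the Gram matrix, which gives its local statistics. Adding the test point to the sample turns the prediction residual into a ratio of entries of an inverse matrix. Finally, a unitary symmetry of the matrix Cauchy law handles the dependence between the labels and the Gram matrix.

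**Our contributions.** **(i)** We find the limit law of the smallest ascent step for which KernelSAM converges. **(ii)** We find the limit law of its test error, for every target and noise level. **(iii)** We determine the trade-off between training and test error before convergence. **(iv)** We show that the expected test error is infinite for a broad class of ordinary kernels, including the one used in the experiments of [1].

## 2 KernelSAM: An Overview

Let $K$ be a symmetric kernel and $(x_i,y_i)_{i=1}^n$ an iid sample. Suppose the Gram matrix $K_X$ is invertible. With $\nabla L[h]=\sum_i(h(x_i)-y_i)K(x_i,\cdot)$, KernelSAM starts at $h_0=0$ and iterates
$$h_{k+1}=h_k-\eta\nabla L\big[h_k+\rho\nabla L[h_k]\big].$$
By [1, Theorems 1 and 2], $h_k=\sum_i(w_k)_iK(x_i,\cdot)$, where
$$w_k=K_X^{-1}\big(I-(I-\eta K_X-\eta\rho K_X^2)^k\big)y. \tag{1}$$

Let $d_-$ be the negative eigenvalue of $K_X$ closest to zero, and set $\rho_c=1/|d_-|$, or $\rho_c=0$ if there is none. If $\rho<\rho_c$, then (1) diverges for every $\eta>0$, unless $y$ is orthogonal to the eigenspace of $d_-$. If $\rho>\rho_c$ and $\eta$ is small enough, then $h_k$ converges to the interpolant $h_\infty$ with coefficients $K_X^{-1}y$.

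### 2.1 Overview of Results

For an independent observation $(x,y)$, define
$$\mathrm{Test}(h)=\mathbb E\big[(y-h(x))^2\mid\text{training sample}\big],\qquad \mathrm{Train}(h)=\frac1n\sum_{i=1}^n(y_i-h(x_i))^2 .$$
The in-sample error used in [1] equals $\sigma^2$ at $h_\infty$, whatever the kernel. We characterize $\rho_c$, then $\mathrm{Test}(h_\infty)$, and then the two errors of $h_k$.

## 3 Statistical Model

We use the Gaussian feature model of [7], but allow eigenvalues of both signs. The coordinates $x(1),x(2),\dots$ and the noise $\epsilon$ are independent standard normal variables, and
$$K(x,x')=\sum_{j\ge1}\lambda_jx(j)x'(j),\qquad y=\sum_{j\ge1}\theta_jx(j)+\sigma\epsilon .$$
We order the eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\dots>0$. Except in Section 4.4, we assume the following.

**(A1)** There are $a,b>0$ and $s\in(0,1)$ such that, as $t\downarrow0$,
$$\#\{j:\lambda_j>t\}\sim at^{-s},\qquad \#\{j:\lambda_j<-t\}\sim bt^{-s}.$$

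**(A2)** $\theta\in\ell^2$, $\sigma\geq 0$, and $(\theta,\sigma)\ne0$.

Define
$$q=\frac{\arg(a+be^{i\pi s})}{\pi s}\in(0,1),\qquad \vartheta=\pi q,\qquad \kappa_n=\left(\frac{\pi s\,|a+be^{i\pi s}|}{n\sin\pi s}\right)^{1/s}.$$
For example, $\lambda_j=(-1)^jj^{-1/s}$ gives $q=1/2$.

The effective ridge of a positive kernel is the positive solution $\kappa$ of $\sum_j\lambda_j/(\lambda_j+\kappa)=n$ [7, 8]. Under (A1), this equation is solved asymptotically by the *complex* number $\kappa_ne^{-i\vartheta}$. The corresponding effective noise level is
$$B_n=\sigma^2+\sum_{j\ge1}\frac{\theta_j^2}{|1+e^{i\vartheta}\lambda_j/\kappa_n|^2}.$$
For a fixed target, $B_n\to\sigma^2$.

## 4 Main Results

We write $\Rightarrow$ for convergence in law, and $\mathrm{Sine}_1$ for the bulk point process of the GOE with unit intensity.

### 4.1 Convergence of KernelSAM

**Theorem 1.** *Let $d_1,\dots,d_n$ be the eigenvalues of $K_X$. The fraction that are negative tends to $q$ in probability, and*
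$$\Big\{\frac{d_i\sin\vartheta}{\pi\kappa_n}\Big\}_{i\le n}\Rightarrow\mathrm{Sine}_1 .$$
*In particular, for $t>0$, $\mathbb P(\kappa_n\rho_c\le t)$ tends to the probability that $\mathrm{Sine}_1$ has no point in an interval of length $\sin\vartheta/(\pi t)$.*

The critical ascent step is therefore of order $n^{1/s}$, and it remains random on that scale.

### 4.2 The Limit of KernelSAM

Let
$$\Xi=\frac{1+\mathcal C^2}{\chi_3^2},$$
where $\mathcal C$ is standard Cauchy and $\chi^2_3$ is an independent chi-squared variable with three degrees of freedom.

**Theorem 2.** *As $n\to\infty$,*
$$\frac{\mathrm{Test}(h_\infty)}{nB_n}\Rightarrow\sin^2(\pi q)\,\Xi .$$
*This remains true if $\theta$ and $\sigma$ depend arbitrarily on $n$.*

The tail of $\Xi$ is of order $t^{-1/2}$, so its mean is infinite. Any $b>0$, however small, replaces tempered overfitting by linear growth. The factor $n$ is present even without noise, which leads to the following criterion.

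**Proposition 1.** *Fix $\theta$ and $\sigma$. Then $\mathrm{Test}(h_\infty)\to\sigma^2$ in probability if and only if $\sigma=0$ and $\sum_{j>n}\theta_j^2=o(1/n)$.*

**Remark 1.** If $\sigma=0$ and $\theta_j^2\asymp j^{-1-2\gamma}$ with $0<\gamma<1/s$, the test error is of order $n^{1-2\gamma}$ in probability. For $\gamma<1/2$, it diverges although the labels are exact.

### 4.3 Finitely Many Iterations

Let $\eta,\rho,k$ depend deterministically on $n$, and put
$$\delta_n=\frac1{n\kappa_n\sqrt{k\eta\rho}} .$$
Up to constants, $\delta_n$ is the fraction of eigendirections that SAM has not yet fitted.

**Theorem 3.** *Fix $\theta$ and $\sigma>0$. Suppose that $\delta_n\to0$, $n\delta_n\to\infty$ and $\sqrt{k\eta/\rho}\to\beta\in[0,\infty)$. Suppose also that $\eta\|K_X\|+\eta\rho\|K_X\|^2\le1$ with probability tending to one. Let $\psi(x)=e^{-\beta x-x^2}$. Then, in probability,*
$$\frac{\mathrm{Train}(h_k)}{\delta_n}\to\frac{\sigma^2\sin\vartheta}{\pi}\int_{\mathbb R}\psi^2\,dx,\qquad \delta_n\mathrm{Test}(h_k)\to\frac{\sigma^2\sin\vartheta}{\pi}\int_{\mathbb R}\frac{(1-\psi)^2}{x^2}\,dx .$$
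*In particular, if $\beta=0$,*
$$\mathrm{Train}(h_k)\cdot\mathrm{Test}(h_k)\to\frac{2(\sqrt2-1)}{\pi}\,\sigma^4\sin^2(\pi q).$$

For $\beta=0$, the test error grows like $\sqrt k$ throughout this range, and halving the training error doubles it. The range ends at $\delta_n\asymp1/n$, where the formula reaches the order $n$ of Theorem 2.

**Remark 2.** The constant $2(\sqrt2-1)/\pi\approx0.264$ is within 6% of the best value over all profiles $\psi$. Integrating $\psi^2+c^2(1-\psi)^2/x^2\ge c^2/(x^2+c^2)$ and optimizing over $c>0$ gives $\pi^{-2}\int\psi^2\int(1-\psi)^2/x^2\ge1/4$. Equality holds for $\psi=1/(1+x^2)$, the profile of ridge regression on the coefficients $w$.

### 4.4 Heavy tails do not require Gaussian features.

**Proposition 2.** *Let the inputs have a continuous positive density on a connected open set $\Omega\subset\mathbb R^d$, $d\ge2$. Let the noise be centered and independent of the inputs, with variance $\sigma^2>0$. Let $K$ be bounded and locally Lipschitz, with linearly independent sections $K(x,\cdot)$, $x\in\Omega$. Fix $n$, and suppose that $K_X$ is almost surely invertible and that its number of negative eigenvalues is not almost surely constant. Then, for some $c>0$ and all large $t$,*
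$$\mathbb P(\rho_c>t)\ge c/t,\qquad \mathbb P\big(\mathbb E_\epsilon\mathrm{Test}(h_\infty)>t\big)\ge c/\sqrt t .$$
*In particular, no fixed $\rho$ exceeds $\rho_c$ almost surely, and $\mathbb E\,\mathrm{Test}(h_\infty)=\infty$.*

**Remark 3.** This applies, with nondegenerate Gaussian inputs and any $n\ge2$, to the kernel $e^{-\|x-x'\|^2/200}-0.8e^{-\|x-x'\|}$ used in [1]. Distant points give a Gram matrix close to $0.2I$, while two points at distance $3$ force a negative eigenvalue. The determinant is real analytic on the connected set of configurations of distinct points, so it is almost surely nonzero. Translates of a nonzero integrable function are linearly independent, by the Fourier transform.

## 5 Conclusion and Future Work

SAM removes the divergence of GD at the training inputs, but in our model the function it reaches has a random test error of order $nB_n$. The signature of the Gram matrix governs both this error and the trade-off that precedes it. Our limit laws are proved for Gaussian features. For other kernels we prove only the fixed-$n$ bounds of Proposition 2, and their growth rate in $n$ remains open.

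## Appendix A Review of Random Matrix Facts

For a symmetric $N\times N$ matrix $V$ and $\zeta$ in the upper half-plane $\mathbb C^+$, let $m_V(\zeta)=N^{-1}\mathrm{Tr}(V-\zeta)^{-1}$. A GOE matrix $W$ has off-diagonal variance $1/N$. Consider the free convolution of the spectral distribution of $V$ with the semicircle law of variance $t$. Its Stieltjes transform at $\zeta$ is the unique $f\in\mathbb C^+$ with $f=m_V(\zeta+tf)$ [19].

**Fact 1** ([16, Theorem 2.2], with particular exponents). Let $V$ be deterministic with $\|V\|\le N^C$. Suppose $c\le\operatorname{Im}m_V(E+i\tau)\le C$ for $|E|\le N^{-1/100}$ and $N^{-1/10}\le\tau\le10$. Let $t=N^{-1/20}$, and let $\varrho$ be the density at zero of the free convolution above. Then the correlation functions of the eigenvalues of $N\varrho(V+\sqrt tW)$ converge vaguely to those of $\mathrm{Sine}_1$.

Since $\mathrm{Sine}_1$ is determined by its correlation functions, the point process also converges in law.

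Let $\mathcal C_k$ be a real symmetric $k\times k$ matrix with density proportional to $\det(I+C^2)^{-(k+1)/2}$.

**Fact 2** ([12, 17]). The inverse of $\mathcal C_k$ has the same law, and its $l\times l$ principal submatrices have the law of $\mathcal C_l$. The matrix $U=(\mathcal C_k+i)(\mathcal C_k-i)^{-1}$ follows the circular orthogonal ensemble. Equivalently, the Lagrangian subspace $(\mathcal C_k+i)\mathbb R^k\subset\mathbb C^k$ has a unitarily invariant law. The unfolded eigenangles of $U$ converge to $\mathrm{Sine}_1$ as $k\to\infty$.

**Fact 3** ([18, Theorem 1(b) and Proposition 1]). The variables $\mathrm{Tr}\,U^l$, $l\ge1$, are orthogonal, and $\mathbb E|\mathrm{Tr}\,U^l|^2\le Cl$ for a universal $C$.

**Lemma A.1.** *The off-diagonal part of the first column of $\mathcal C_{k+1}$ has the law of $\sqrt\Xi\,g$, where $g\sim\mathcal N(0,I_k)$ is independent of $\Xi$.*

*Proof.* Let the first column be $(u,v)$, let $A$ be the remaining diagonal block, and put $Y=I+vv^T/(1+u^2)$. Taking a Schur complement gives
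$$|\det(\mathcal C_{k+1}+i)|^2=(1+u^2)\,\Big|\det\Big(A-\frac{u\,vv^T}{1+u^2}+iY\Big)\Big|^2 .$$
Substitute $A-uvv^T/(1+u^2)=Y^{1/2}A'Y^{1/2}$, with Jacobian $(\det Y)^{(k+1)/2}$, and integrate over $A'$. The density of $(u,v)$ is proportional to
$$(1+u^2)^{-(k+2)/2}\Big(1+\frac{\|v\|^2}{1+u^2}\Big)^{-(k+3)/2}.$$
Hence $u$ is Cauchy, and $v/\sqrt{1+u^2}$ is independent of $u$ with the law of $g/\chi_3$. ∎

## Appendix B Proof of Main Results

### B.1 Preliminary Results

We treat the noise as a feature with index $0$, setting $\lambda_0=0$ and $\theta_0=\sigma$. Consider $N\times N$ matrices
$$H=\sum_{j\ge0}\mu_jz_jz_j^T,\qquad \mu_j=\lambda_j/\kappa,\qquad \kappa/\kappa_N\to1,$$
where the $z_j\sim\mathcal N(0,I/N)$ are independent. We allow a bounded number of the $\mu_j$, with indices depending on $N$, to be replaced by zero. The matrix $K_X/(n\kappa_n)$ is of this form. Each such $H$ is almost surely invertible, since its determinant is a nonzero polynomial in any $N$ of the $z_j$ with $\mu_j\neq0$.

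Write $m_*=e^{i\vartheta}$, $R=R(\tau)=(H-i\tau)^{-1}$ and $m(\tau)=m_H(i\tau)$. By (A1),
$$\#\{j:|\mu_j|>t\}\le CNt^{-s}\quad(t>0),\qquad \sum_j\min(1,|\mu_j|)\le CN. \tag{2}$$
Integrate by parts against the two counting functions, using $\int_0^\infty w(1+tw)^{-2}t^{-s}dt=w^s\pi s/\sin\pi s$. Dominated convergence gives
$$\Psi_N(w):=\frac1N\sum_j\frac{\mu_jw}{1+\mu_jw}\to\frac{a+be^{-i\pi s}}{|a+be^{i\pi s}|}\,w^s=(w/m_*)^s, \tag{3}$$
locally uniformly on $\mathbb C^+$. The next lemma uses the leave-one-out method of [20].

**Lemma B.1.** *For each compact $\mathcal K\subset\mathbb C^+$ there are $C,L_0$ with the following property. If $\tau\ge L_0/N$ and $\mathcal G=\{m(\tau)\in\mathcal K\}$, then*
$$\mathbb E\big[|1+i\tau m(\tau)-\Psi_N(m(\tau))|;\mathcal G\big]\le C(N\tau)^{-1/2}, \tag{4}$$
$$\mathbb E\big[\big(\tau(1+|\mu_j|)^2\|Rz_j\|^2\big)^2;\mathcal G\big]\le C\quad\text{for all }j\ge0. \tag{5}$$

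*Proof.* Let $R_j$ be the resolvent with the $j$-th term removed. Put $m_j=\mathrm{Tr}R_j/N$ and $Q_j=z_j^TR_jz_j$. The rank-one inequality gives $|m_j-m|\le1/(N\tau)$. For large $L_0$, the event $\mathcal G$ thus implies that $m_j$ lies in a fixed compact subset of $\mathbb C^+$. The latter event is independent of $z_j$.

Condition on such an $R_j$. Then $Q_j$ has mean $m_j$ and variance $2\operatorname{Im}m_j/(N\tau)$. It is a Gaussian quadratic form, so each of its moments is bounded. Moreover, $\operatorname{Im}Q_j=\sum_l\alpha_lg_l^2$ with independent standard normal $g_l$, where $0\le\alpha_l\le1/L_0$ and $\sum_l\alpha_l\ge c$. Concavity of the logarithm gives
$$\mathbb Ee^{-t\operatorname{Im}Q_j}\le(1+2t/L_0)^{-cL_0/2}.$$
Integrating against $t^{15}dt$ bounds $\mathbb E(\operatorname{Im}Q_j)^{-16}$ when $L_0$ is large.

For real $\mu$ and $w\in\mathbb C^+$, we have $|1+\mu w|\ge\max(\operatorname{Im}w/|w|,\,|\mu|\operatorname{Im}w)$. Therefore
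$$\frac{1+|\mu|}{|1+\mu w|}\le D(w):=\frac{1+|w|}{\operatorname{Im}w}. \tag{6}$$
The Sherman–Morrison formula gives $z_j^TRz_j=Q_j/(1+\mu_jQ_j)$, so
$$1+i\tau m=\frac1N\mathrm{Tr}(HR)=\frac1N\sum_j\frac{\mu_jQ_j}{1+\mu_jQ_j}.$$
Replacing $Q_j$ by $m$ changes the $j$-th summand by at most $\min(1,|\mu_j|)D(Q_j)D(m)|Q_j-m|$. Cauchy–Schwarz and (2) give (4). Finally, $\tau\|Rz_j\|^2=\operatorname{Im}Q_j/|1+\mu_jQ_j|^2$, so (6) gives (5). ∎

**Lemma B.2.** *For every $\varepsilon>0$ there are $\tau_0,L>0$ such that $\mathbb P(|m(\tau)-m_*|>\varepsilon)\le\varepsilon$ for all large $N$ and each $\tau\in[L/N,\tau_0]$. The fraction of negative eigenvalues of $H$ tends to $q$ in probability.*

*Proof.* By (2), the terms with $|\mu_j|>M\geq 1$ have total rank at most $CNM^{-s}$. The sum of the others has expected trace norm at most $CMN$. The spectral distribution of $H$ is thus tight in probability. By (3) and (4), for fixed $\tau$,
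$$\Delta(\tau):=|1+i\tau m(\tau)-(m(\tau)/m_*)^s|\to0\quad\text{in probability}.$$
Since $\tau|m|\le1$, the bound $\Delta\le1$ implies $|m|^s\le3$. It follows that
$$|m(\tau)-m_*|\le C(\Delta(\tau)+\tau)\quad\text{whenever }\Delta(\tau)\le1. \tag{7}$$

We may assume $\varepsilon<\sin\vartheta$. Let $\mathcal D$ be the closed disc of radius $\varepsilon$ about $m_*$, and take $\tau_0=\varepsilon/(2C)$. Then $m(\tau_0)\in\mathcal D$ with probability tending to one.

Let $\tau\le\tau_0$ and $\tau'\in[\tau/2,\tau]$. If $m(\tau)\in\mathcal D$, the Schwarz–Pick lemma places $m(\tau')$ in a fixed compact set. By (3), (4), (7) and Markov's inequality,
$$\mathbb P\big(m(\tau)\in\mathcal D,\ m(\tau')\notin\mathcal D\big)\le C_\varepsilon(N\tau')^{-1/2}$$
for large $N$ and $\tau'\ge L_0/N$. Summing over successive halvings, down to any height at least $L/N$, costs at most $C_\varepsilon L^{-1/2}$. This proves the first claim.

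Take any subsequential limit in law of the spectral distribution. Almost surely, its Stieltjes transform $f$ satisfies $1+\zeta f=(f/m_*)^s$ on the positive imaginary axis. By (7), $f(i\tau)\to m_*$ as $\tau\downarrow0$, so there is no atom at zero. If $q'$ is the mass of the negative half-line, then $\int_0^\infty\operatorname{Re}f(i\tau)\,d\tau=\pi/2-\pi q'$. On the other hand, the equation for $f$ gives
$$f\,d\zeta=d\big[\log f+(1-1/s)(f/m_*)^s\big].$$
Since $f(i\tau)\sim i/\tau$ at infinity, taking imaginary parts shows that the same integral equals $\pi/2-\vartheta$. Hence $q'=q$. ∎

### B.2 Proof of Theorem 1

The theorem follows from Lemma B.2 and the next lemma.

**Lemma B.3.** *The eigenvalues of $(N\sin\vartheta/\pi)H$ converge in law to $\mathrm{Sine}_1$.*

*Proof.* **Step 1: a GOE component.** By (A1), we can choose $2N$ disjoint pairs of coefficients $\alpha_l^2,-\beta_l^2$ among the $\mu_j$, with $\alpha_l,\beta_l\ge c$. For one pair, with vectors $z,z'$, put
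$$u=\frac{\alpha z+\beta z'}{\sqrt{\alpha^2+\beta^2}},\qquad w=\frac{\beta z-\alpha z'}{\sqrt{\alpha^2+\beta^2}}.$$
These are independent $\mathcal N(0,I/N)$ vectors, and
$$\alpha^2zz^T-\beta^2z'z'^T=(\alpha^2-\beta^2)uu^T+\alpha\beta(uw^T+wu^T).$$
The term quadratic in $w$ has cancelled.

Given the $u_l$, the matrix $Y=\sum_l\alpha_l\beta_lu_lw_l^T$ has independent $\mathcal N(0,P/N)$ columns, where $P=\sum_l\alpha_l^2\beta_l^2u_lu_l^T$. The smallest singular value of $(u_1,\dots,u_{2N})$ tends to $\sqrt2-1$. Thus $P\succeq(t_0/2)I$ with probability tending to one, for a constant $t_0>0$. On this event we can split off from $Y$ an independent matrix with iid $\mathcal N(0,t_0/(2N))$ entries.

Let $t=N^{-1/20}$ and $v=t_0-t$. On a suitable probability space, with probability tending to one,
$$H=V+\sqrt t\,W,\qquad V=V_0+\sqrt v\,W',$$
where $V_0,W,W'$ are independent and $W,W'$ are GOE matrices. We verify the hypotheses of Fact 1 for $V$. The norm bound follows from $\mathbb E\|H\|\le\sum_j|\mu_j|\le CN^{1/s}$.

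**Step 2: approximation of $m_V$.** Condition on $V_0$, and let $f(\zeta)$ solve $f=m_{V_0}(\zeta+vf)$. Consider $|\operatorname{Re}\zeta|\le1$ and $N^{-1/10}\le\tau=\operatorname{Im}\zeta\le10$. Put $G=(V-\zeta)^{-1}$, $\bar m=\mathbb Em_V(\zeta)$ and $\omega=\zeta+v\bar m$. Gaussian integration by parts gives
$$(V_0-\omega)\mathbb EG=I+v\,\mathbb E[(m_V-\bar m)G]+v\,\mathbb EG^2/N .$$
As a function of the underlying standard normal variables, $m_V(\zeta)$ has Lipschitz constant at most $C/(N\tau^2)$. Hence
$$|\bar m-m_{V_0}(\omega)|\le C/(N\tau^4)\le CN^{-3/5}.$$
The point $\zeta'=\omega-vm_{V_0}(\omega)$ is therefore within $CN^{-3/5}$ of $\zeta$ and lies in $\mathbb C^+$. By uniqueness, $f(\zeta')=m_{V_0}(\omega)$. Since $|f'|\le C\tau^{-2}$ between these points, $|\bar m-f(\zeta)|\le CN^{-2/5}$. Gaussian concentration on a grid of mesh $1/N$ now shows that $m_V-f\to0$ in probability, uniformly on this region.

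**Step 3: regularity at zero.** Now let $\omega=\zeta+vf(\zeta)$ and $J=N^{-1}\mathrm{Tr}|V_0-\omega|^{-2}$. Then $\operatorname{Im}f=J\operatorname{Im}\omega$, so $vJ\le1$ and $|f|\le v^{-1/2}$. As in [19], Cauchy–Schwarz gives
$$\operatorname{Re}\big(1-vm_{V_0}'(\omega)\big)=1-vJ+\frac{2v(\operatorname{Im}\omega)^2}{N}\mathrm{Tr}|V_0-\omega|^{-4}\ge2v(\operatorname{Im}f)^2 .$$
Since $f'=m_{V_0}'(\omega)/(1-vm_{V_0}'(\omega))$, we obtain
$$|f'|\le\frac1{2v^2(\operatorname{Im}f)^2}. \tag{8}$$

Fix a small $\varepsilon>0$. For fixed $\tau_1$, we have $m_V(i\tau_1)-m(\tau_1)\to0$ in probability. If $\tau_1$ is small, Lemma B.2 and Step 2 give $|f(i\tau_1)-m_*|\le2\varepsilon$ with probability at least $1-2\varepsilon$. Taking $\tau_1$ small enough, (8) then gives $|f-m_*|\le3\varepsilon$ on the half-disc $|\zeta|\le\tau_1$. With probability at least $1-3\varepsilon$, it follows that
$$|m_V(\zeta)-m_*|\le4\varepsilon\quad\text{for }|\zeta|\le\tau_1,\ \operatorname{Im}\zeta\ge N^{-1/10}. \tag{9}$$
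This gives the lower bound in Fact 1 for $\tau\le\tau_1/2$. It extends to $\tau\le10$ because $\tau\operatorname{Im}m_V(E+i\tau)$ increases with $\tau$. The upper bound follows from $|f|\le v^{-1/2}$.

By (9), for $0<\tau<t$ the map $w\mapsto m_V(i\tau+tw)$ sends the disc $|w-m_*|\le4\varepsilon$ into itself. Its unique fixed point in $\mathbb C^+$ thus lies in that disc. Letting $\tau\downarrow0$ gives $|\pi\varrho-\sin\vartheta|\le4\varepsilon$. Apply Fact 1 conditionally on $V$, and let $\varepsilon\downarrow0$. ∎

### B.3 Proof of Theorem 2

We first identify the law of the inverse in independent directions.

**Lemma B.4.** *Fix $k$. Let $Z$ be an $N\times k$ matrix with iid $\mathcal N(0,1/N)$ entries, independent of $H$. Then*
$$Z^TH^{-1}Z\Rightarrow\cos\vartheta\,I+\sin\vartheta\,\mathcal C_k .$$

*Proof.* Let $e_1,\dots,e_N$ be the eigenvalues of $N\sin\vartheta\,H$, and let $\tau=L/(N\sin\vartheta)$. In the eigenbasis of $H$,
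$$Z^TH^{-1}Z=\operatorname{Re}\big(Z^TR(\tau)Z\big)+\sin\vartheta\sum_l\frac{L^2\,g_lg_l^T}{e_l(e_l^2+L^2)},$$
where the $g_l\sim\mathcal N(0,I_k)$ are independent of each other and of $H$.

Given $H$, the first term has mean $\operatorname{Re}m(\tau)\,I$, and its entries have variance at most $2\operatorname{Im}m(\tau)/(N\tau)$. The terms with $|e_l|>L^2$ contribute an expected norm of at most $k\operatorname{Im}m(\tau)/L$. By Lemma B.3, the sum over $|e_l|\le L^2$ converges in law to a matrix $T_L$, defined by the same formula from $\pi\,\mathrm{Sine}_1$. By Lemma B.2, the bounded-Lipschitz distance between the laws of
$$(Z^TH^{-1}Z-\cos\vartheta\,I)/\sin\vartheta\quad\text{and}\quad T_L$$
tends to zero as $N\to\infty$ and then $L\to\infty$.

To identify the limit of $T_L$, apply the same argument to a matrix $H$ with the law of $\mathcal C_N$, taking $\vartheta=\pi/2$. Fact 2 gives the conclusion of Lemma B.3. With $w=(1-\tau)/(1+\tau)$,
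$$m(\tau)=\frac i{1+\tau}\Big(1-\frac{1+w}N\sum_{l\ge1}(-w)^{l-1}\mathrm{Tr}\,U^l\Big).$$
Fact 3 gives $\mathbb E|m(\tau)-i/(1+\tau)|^2\le C(N\tau)^{-2}$ for $\tau\le1$, which replaces Lemma B.2. By Fact 2 and orthogonal invariance, $Z^TH^{-1}Z$ now has the law of $(Z^TZ)^{1/2}\mathcal C_k(Z^TZ)^{1/2}$. Since $Z^TZ\to I$, we conclude that $T_L\Rightarrow\mathcal C_k$. ∎

**Proof of Theorem 2.**

**Step 1: the residual at a new point.** Add an independent observation, with index $N=n+1$. Let $G$ and $\tilde y$ be the enlarged Gram matrix and label vector. Block inversion gives
$$\mathcal R:=y_N-h_\infty(x_N)=\frac{(G^{-1}\tilde y)_N}{(G^{-1})_{NN}} .$$
Here $G=N\kappa_nH$ with $\mu_j=\lambda_j/\kappa_n$, and $\tilde y=\sqrt N\sum_{j\ge0}\theta_jz_j$. By rotation invariance, we may replace the last coordinate vector by $z_*/\|z_*\|$, where $z_*\sim\mathcal N(0,I/N)$ is independent of everything else. Put $p_j=z_j^TH^{-1}z_*$ and $p_*=z_*^TH^{-1}z_*$. Then
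$$\frac{\mathcal R}{\sqrt{NB_n}}\overset{d}{=}\|z_*\|\sum_{j\ge0}c_j\xi_j,\qquad \xi_j=|1+\mu_jm_*|\frac{p_j}{p_*},\qquad c_j=\frac{\theta_j}{\sqrt{B_n}\,|1+\mu_jm_*|}. \tag{10}$$
Note that $\sum_jc_j^2=1$.

**Step 2: finitely many features.** Fix $k$, and let $J$ be a set of $k$ indices, which may depend on $N$. Let $H_J$ be $H$ with these terms removed, and let $Z=(z_*,(z_j)_{j\in J})$. By Lemma B.4,
$$Z^TH_J^{-1}Z=\cos\vartheta\,I+\sin\vartheta\,C,\qquad C\Rightarrow\mathcal C_{k+1}.$$
Put $p=(p_*,(p_j)_{j\in J})$ and $r=(1,(-\mu_jp_j)_{j\in J})$. The identity $H_JH^{-1}z_*=Zr$ gives $p=Z^TH_J^{-1}Zr$. Therefore
$$p-e^{-i\vartheta}r=\big(p_*-e^{-i\vartheta},\,((1+\mu_je^{-i\vartheta})p_j)_{j\in J}\big)\in(C+i)\mathbb R^{k+1}.$$
A deterministic diagonal unitary matrix maps this vector to
$$\zeta=\big(e^{i\vartheta}p_*-1,\,(|1+\mu_jm_*|p_j)_{j\in J}\big).$$

The Lagrangian subspaces of the form $(C+i)\mathbb R^{k+1}$ make up an open set of full invariant measure, on which $C$ is a continuous coordinate. Now use the unitary invariance in Fact 2 and compactness of the unitary group. With probability tending to one, the rotated subspace equals $(C'+i)\mathbb R^{k+1}$, where $C'\Rightarrow\mathcal C_{k+1}$.

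Thus $\operatorname{Re}\zeta=C'\operatorname{Im}\zeta$. Since $\operatorname{Im}\zeta=(p_*\sin\vartheta,0,\dots,0)$, this says $\xi_j=\sin\vartheta\,C'_{j*}$. By Lemma A.1,
$$(\xi_j)_{j\in J}\Rightarrow(\xi_j')_{j\in J},\qquad \xi'_j=\sin\vartheta\,\sqrt\Xi\,g_j, \tag{11}$$
where the $g_j$ are standard normal, independent of each other and of $\Xi$. As $J$ was arbitrary, the convergence is uniform over sets of size $k$.

**Step 3: tightness of $\sum_jc_j^2\xi_j^4$.** Let $\tau=L/N$, and let $\mathcal E$ be the event that $|m(\tau)-m_*|\le\frac12\sin\vartheta$ and $\|H^{-1}\|\le LN$. By Lemmas B.2 and B.3, its probability is close to one for large $L$ and $N$. On $\mathcal E$,
$$\|H^{-1}z_j\|^2/N\le C_L\,\tau\|Rz_j\|^2 .$$
Averaging over $z_*$ alone gives $\mathbb E_{z_*}p_j^4=3\|H^{-1}z_j\|^4/N^2$. By (5), $\mathbb E[|1+\mu_jm_*|^4p_j^4;\mathcal E]\le C_L$, uniformly in $j$. Lemma B.4 shows that $1/p_*$ is tight, and the claim follows.

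**Step 4: summation.** Replacing $z_j$ by $-z_j$ preserves $H$ and changes the sign of $\xi_j$ alone. Hence
$$\mathbb E\exp\Big(it\sum_jc_j\xi_j\Big)=\mathbb E\prod_j\cos(tc_j\xi_j).$$
Clipping each $\xi_j$ to $[-M,M]$ changes the product by at most $\min(2,\,t^2M^{-2}\sum_jc_j^2\xi_j^4)$. By Step 3, the expectation of this bound is small for large $M$, uniformly in large $N$. The same holds for $\xi'$.

After clipping, the $j$-th factor is $1-c_j^2\phi_j(\xi_j)$, where the $\phi_j$ are uniformly bounded and uniformly Lipschitz. The product expands as
$$\sum_{k\ge0}(-1)^k\sum_{|J|=k}\ \prod_{j\in J}c_j^2\phi_j(\xi_j),\qquad\text{with}\quad\sum_{|J|=k}\ \prod_{j\in J}c_j^2\le\frac1{k!}.$$
By (11) and dominated convergence in $k$, replacing $\xi$ by $\xi'$ changes its expectation by $o(1)$. Removing the clipping and using (10), we find
$$\mathbb E\exp\big(it\mathcal R/\sqrt{nB_n}\big)\to\mathbb E\exp\big(-t^2\sin^2\vartheta\;\Xi/2\big).$$
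Given the training sample, $\mathcal R$ is centered normal with variance $\mathrm{Test}(h_\infty)$. The left side is therefore $\mathbb E\exp\big(-t^2\,\mathrm{Test}(h_\infty)/(2nB_n)\big)$. The continuity theorem for Laplace transforms completes the proof. ∎

### B.4 Proof of Proposition 1

By (6) and $|\lambda_j|\asymp j^{-1/s}$,
$$B_n\asymp\sigma^2+\sum_{j\ge1}\theta_j^2\min\big(1,(j/n)^{2/s}\big).$$
Since $0<\Xi<\infty$, Theorem 2 shows that consistency is equivalent to $nB_n\to0$. This forces both stated conditions. Conversely, under these conditions the block $2^l\le j<2^{l+1}$ has $\sum\theta_j^2=o(2^{-l})$. As $2/s>1$, the blocks with $2^l\le n$ contribute $o(1/n)$ in total. ∎

### B.5 Proof of Theorem 3

Let $H=K_X/(n\kappa_n)$, $\delta=\delta_n$ and $\beta_n=\sqrt{k\eta/\rho}$. By (1), the training residual is $\psi_n(H/\delta)y$, where
$$\psi_n(x)=\Big(1-\frac{\beta_nx+x^2}k\Big)^k .$$
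The step size condition gives $k\ge\|H\|^2/\delta^2$. Lemma B.2 shows that $\|H\|$ is bounded below in probability, so $k\to\infty$. The same condition gives $0\le\psi_n(x)\le e^{-\beta_nx-x^2}$ on the spectrum of $H/\delta$. Hence $\psi_n^2\to\psi^2$ and $(1-\psi_n)^2/x^2\to(1-\psi)^2/x^2$ uniformly on that spectrum, even after multiplication by $1+x^2$.

Write $y/\sqrt n=\sigma z_0+f$, with $f=\sum_{j\ge1}\theta_jz_j$. The estimator is linear in $y$, so we treat the two parts separately.

**Noise.** For a vector $u$, define $\nu_u$ by $\int\phi\,d\nu_u=\delta^{-1}u^T\phi(H/\delta)u$. Set
$$F_u(t)=u^TR(t\delta)u=\int(x-it)^{-1}d\nu_u .$$
Suppose that, in probability,
$$\operatorname{Im}F_u(1)\to\sin\vartheta,\qquad F_u(t)-F_u(1)\to0\quad\text{for each }t>0. \tag{12}$$
By uniqueness in the Nevanlinna representation, the finite measures $d\nu_u/(1+x^2)$ on $\mathbb R\cup\{\infty\}$ then converge weakly in probability to $\sin\vartheta\,dx/(\pi(1+x^2))$. In particular, $\int\phi\,d\nu_u\to\frac{\sin\vartheta}\pi\int\phi\,dx$ for $\phi=\psi^2$ and for $\phi=(1-\psi)^2/x^2$.

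Given $H$, the variable $F_{z_0}(t)$ has mean $m(t\delta)$ and variance $2\operatorname{Im}m(t\delta)/(nt\delta)$. It tends to $m_*$ by Lemma B.2, so (12) holds for $z_0$. The noise contributes $\sigma^2\delta\int\psi_n^2\,d\nu_{z_0}$ to the training error, which gives the first limit for this part.

For a new input $x$, let $u=(K(x_i,x))_{i\le n}/(n\kappa_n)$. Let $\tilde H$ be the enlarged Gram matrix divided by $n\kappa_n$. It has the form considered in B.1, with $N=n+1$. Taking a Schur complement gives
$$F_u(t)=\tilde H_{NN}-it\delta-\frac1{[(\tilde H-it\delta)^{-1}]_{NN}} .$$
By rotation invariance and the preceding variance calculation, the denominator tends to $m_*$. Since $\operatorname{Im}(-1/m_*)=\sin\vartheta$, (12) holds for $u$.

Given all the inputs, the noise part of $\sqrt\delta\,h_k(x)$ is centered normal with variance $\sigma^2\int(1-\psi_n)^2x^{-2}d\nu_u$. It thus converges in law to $\mathcal N(0,A)$, where $A$ is the second limit in the theorem. Given the training sample instead, it is centered normal with variance $\delta\|\hat\theta^{\rm noise}\|^2$, where $\hat\theta^{\rm noise}$ is the vector of feature coefficients of the noise part. Laplace transforms, as in B.3, give $\delta\|\hat\theta^{\rm noise}\|^2\to A$ in probability.

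**Signal.** The event $\mathcal G=\{|m(\delta)-m_*|\le\frac12\sin\vartheta\}$ has probability tending to one. It is invariant under sign changes of the $z_j$, so cross terms vanish and (5) gives
$$\mathbb E\big[\delta\|R(\delta)f\|^2;\mathcal G\big]\le C\sum_{j\ge1}\theta_j^2(1+|\mu_j|)^{-2}\to0 .$$
Let $v=H^{-1}(I-\psi_n(H/\delta))f$. On the spectrum, $|\psi_n|+|1-\psi_n|/|x|\le C(1+x^2)^{-1/2}$. Therefore
$$\|\psi_n(H/\delta)f\|^2=o_P(\delta),\qquad\|v\|^2=o_P(1/\delta).$$
The first bound makes the signal negligible in the training error.

The signal part of $h_k$ has coefficients $\hat\theta_j=\mu_jz_j^Tv$. Let $T=\sum_{j>n/4}|\mu_j|z_jz_j^T$. By (2), the coefficients in this sum are bounded and have total $O(n)$. Chevet's inequality gives
$$\mathbb E\|T\|^{1/2}\le\max_{j>n/4}|\mu_j|^{1/2}+\Big(\frac1n\sum_{j>n/4}|\mu_j|\Big)^{1/2}\le C .$$
Thus $\sum_{j>n/4}\hat\theta_j^2\le C\|T\|\|v\|^2=o_P(1/\delta)$. For the remaining coefficients,
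$$\Big\|\sum_{1\le j\le n/4}\hat\theta_jz_j\Big\|\le\|Hv\|+\|T\|\|v\|=O_P(1)+o_P(\delta^{-1/2}).$$
The smallest singular value of $(z_j)_{1\le j\le n/4}$ tends to $1/2$, so $\|\hat\theta\|^2=o_P(1/\delta)$. Since $\mathrm{Test}(h_k)=\sigma^2+\|\theta-\hat\theta-\hat\theta^{\rm noise}\|^2$, the second limit follows.

For $\beta=0$, the two integrals equal $\sqrt{\pi/2}$ and $2\sqrt\pi(2-\sqrt2)$, which gives the stated product. ∎

### B.6 Proof of Proposition 2

The set of configurations of $n$ distinct points in $\Omega$ is open. It is connected because the diagonals have codimension at least two. By assumption, some ordered eigenvalue $d_i$ of $K_X$ is positive at one configuration and negative at another. Join them by a polygonal path $\gamma:[0,1]\to\Omega^n$ within this set.

For all $v$ in a small ball, the path $\gamma+v$ stays in a fixed compact set $\mathcal T$ of such configurations. The values of $d_i$ at its endpoints keep their signs and stay away from zero. The function $u\mapsto d_i(\gamma(u)+v)$ is Lipschitz, uniformly in $v$. For small $\varepsilon$, it therefore lies in $(-\varepsilon,0)$ on a set of measure at least $c\varepsilon$.

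By Fubini's theorem, there is a $u$ for which this holds on a set of $v$ of measure at least $c\varepsilon$. The design density is bounded below on $\mathcal T$, so
$$\mathbb P\big(X\in\mathcal T,\ -\varepsilon<d_i<0\big)\ge c\varepsilon .$$
On this event, $\rho_c>1/\varepsilon$.

The matrix $M$ with entries $M_{jl}=\mathbb E_x[K(x_j,x)K(x_l,x)]$ is continuous in the configuration. It is positive definite by linear independence of the sections, so $M\succeq cI$ on $\mathcal T$. On the same event,
$$\mathbb E_\epsilon\mathrm{Test}(h_\infty)\ge\sigma^2\,\mathrm{Tr}(K_X^{-1}MK_X^{-1})\ge c\sigma^2/\varepsilon^2 .$$
Both tail bounds follow. ∎
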